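# Exact energy-level distribution of a disordered wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the joint distribution of all levels (eigenphases) of a closed wire with $n$ channels and $L-1$ independent Haar-distributed scatterers, without time-reversal symmetry. For every $n$ and $L$, the levels form a logarithmic gas in the random potential $-\ln\det\mathbf t^\dagger\mathbf t$, where $\mathbf t$ is the transmission matrix of an *open* wire from the same ensemble. Given the open wire, they are determinantal, with a sine kernel whose argument is the scattering phase. We deduce that the relative entropy with respect to the circular unitary ensemble is at most $(L-1)(L-2)/2$, and that the two-level function differs from Dyson's by $O(g^{-2})$ when $g=n/L\ge1$. For $n\to\infty$ at fixed $L$ we recover the pair interaction of Jalabert, Pichard and Beenakker. We also find the exact eigenvalue density of real and complex gaussian band matrices with a sharp cutoff and open ends, as an integral over logarithmic gases. All results are for one dimension.

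---

When a random hamiltonian has the weight $\exp[-\beta\,{\rm Tr}\,V(H)]$, its eigenvectors can be integrated out. What remains is a gas of $N$ levels,

$$P(\{E_j\})\propto\exp\Big[-\beta\sum_{i<j}f(E_i-E_j)-\beta\sum_jV(E_j)\Big],\tag{1}$$

with $f(\varepsilon)=-\ln|\varepsilon|$ [1]. A disordered conductor has a preferred basis, so this argument does not apply to it. Its level correlations follow the logarithmic gas below the Thouless energy $E_c$ [2] and depart from it above $E_c$ [3].

Jalabert, Pichard and Beenakker (JPB) [4] asked what replaces the logarithm. They took the pairwise form (1) as a hypothesis, and found that the Fourier transform of $f$ must be inversely proportional to the two-level form factor. In a wire this gives $f\propto\varepsilon^{-1/2}$ beyond $E_c$. They also asked which change in the Porter–Thomas statistics of the eigenvectors lies behind this interaction. The pairwise hypothesis concerns correlations of all orders, and cannot be tested on the two-level function [5].

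Much has been learned since. Corrections to the two-level function were found by supersymmetry [6,7]. For band matrices there are now proofs of the Al'tshuler–Shklovskii formulas [8], of Wigner–Dyson statistics in the metal [9] and of Poisson statistics in the insulator [10]. Ghosal and Remy have constructed the limiting process at the crossover [11]. These results are asymptotic and do not give the joint density of the levels. Exact joint densities are known for the transmission eigenvalues of a wire [12], for the single-channel Lax matrix of the Toda chain [13], and for certain block tridiagonal matrices introduced by Rider and Valkó [14]. The parameters of the latter grow along the diagonal, so they do not describe a homogeneous conductor.

Here we find the exact counterpart of Eq. (1) for a homogeneous wire with any length and any number of channels. The levels repel logarithmically, and they also feel a common random potential, which is supplied by an open wire. Averaging over this potential generates the whole non-universal interaction. The same potential sets the variance of the eigenvectors at the end of the wire. Our first step writes the model as an invariant ensemble biased by a Gram determinant, a device also used in Ref. [14]. The new steps are to linearize this bias with a matrix polynomial, and to recognize that polynomial as a block of a transfer matrix.

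We first define the two wires. Fix $n\ge1$ and $L\ge2$, and put $N=nL$ and $m=L-1$. Let

$$S_k=\begin{pmatrix}r_k&t_k'\\ t_k&r_k'\end{pmatrix},\qquad k=1,\dots,m,$$

be independent Haar matrices in $U(2n)$. Split $\mathbb C^N$ into $L$ blocks of size $n$, and let $S_k$ act on blocks $k$ and $k+1$. The *closed wire* is the unitary operator

$$U=S_1S_2\cdots S_m .\tag{2}$$

It describes a chain of chaotic scatterers between two mirrors. Its levels are the eigenphases $\theta_j$. We write $z_j=e^{i\theta_j}$ and $\Delta=\prod_{i<j}(z_i-z_j)$. The Thouless energy is of order $L^{-2}$, and $g=n/L$ measures the conductance.

The *open wire* is a second chain with the same distribution, attached to ideal leads at both ends. Its scatterers have transfer matrices

$$T_k=\begin{pmatrix}(t_k^\dagger)^{-1}&r_k't_k'^{-1}\\ -t_k'^{-1}r_k&t_k'^{-1}\end{pmatrix}\in U(n,n).$$

With $Z={\rm diag}(z1_n,1_n)$, define matrix polynomials of degree at most $k-1$ by

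$$\begin{pmatrix}A_k(z)\\ Q_k(z)\end{pmatrix}=T_kZT_{k-1}\cdots ZT_1\begin{pmatrix}0\\ 1\end{pmatrix}.\tag{3}$$

Current conservation gives $Q_k^\dagger Q_k-A_k^\dagger A_k=1$ on $|z|=1$. The reflection matrix from the right is $R_k=A_kQ_k^{-1}$. With $\rho_k=zR_k$ we have

$$Q_{k+1}=t'^{-1}(1-r\rho_k)Q_k,\qquad R_{k+1}=r'+t\rho_k(1-r\rho_k)^{-1}t',\tag{4}$$

where $r,t,r',t'$ are the blocks of $S_{k+1}$. By induction and the maximum principle, almost surely $\|R_k\|<1$ on $|z|\le1$, and $Q_k$ is *stable*, meaning invertible on $|z|\le1$.

The transmission matrix of the whole wire is $\mathbf t(z)=Q_m(z)^{-1}$. Its resonances $\zeta_a$, with $|\zeta_a|<1$, and its scattering phase $\varphi$ are defined by

$$q(z)=\frac{\det Q_m(z)}{\det Q_m(0)}=\prod_{a=1}^{N-2n}(1-\zeta_az),\qquad \varphi(\theta)=\frac{N\theta}{2}-\arg q(e^{i\theta}).\tag{5}$$

**Theorem 1.** *For all $n\ge1$ and $L\ge2$, the levels of the closed wire, taken in random order, have the density*

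$$P(\{\theta_j\})=\Big\langle\frac1{\mathcal Z}\,|\Delta|^2\prod_{j=1}^N\det\big[\mathbf t(z_j)^\dagger\mathbf t(z_j)\big]\Big\rangle=\frac1{N!}\Big\langle\det\Big[\frac{\sin(\varphi(\theta_i)-\varphi(\theta_j))}{2\pi\sin\frac12(\theta_i-\theta_j)}\Big]_{i,j=1}^N\Big\rangle .\tag{6}$$

*The average is over the open wire, and $\mathcal Z$ normalizes the gas for each open wire separately. The diagonal entries of the determinant are $\varphi'(\theta_j)/\pi$.*

*Moreover, let $\psi_j\in\mathbb C^n$ be the first block of the $j$th normalized eigenvector of $U$, with an independent uniform phase. Let $G$ be an independent $n\times n$ standard complex gaussian matrix. Then*

$$(\theta_j,\;G\psi_j)_{j\le N}\ \overset{\rm law}{=}\ (\theta_j,\;\mathbf t(z_j)\xi_j)_{j\le N}.\tag{7}$$

*On the right the open wire is drawn first, the $\theta_j$ are drawn from its gas, and the $\xi_j$ are independent standard complex gaussian vectors.*

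*Proof.* There are three steps.

*(i) Comparison with the circular unitary ensemble (CUE).* The $n\times n$ corner $r$ of a Haar matrix in $U(N')$, $N'\ge2n$, has density proportional to $\det(1-r^\dagger r)^{N'-2n}$ on the ball $\|r\|<1$ [1]. Suppose for the moment that $S_k$ has density proportional to $|\det t_k|^{2n(m-k)}$ with respect to Haar measure. Let $V$ be an independent Haar element of $1_n\oplus U(N-n)$. Then $VUV^\dagger$ is Haar in $U(N)$, which is a block version of the reduction in Ref. [15].

To see this, use induction on $m$, the case $m=1$ being trivial. An additional conjugation by $1_{2n}\oplus U(N-2n)$ leaves $S_1$ unchanged and makes $S_2\cdots S_m$ Haar in $1_n\oplus U(N-n)$. So $VUV^\dagger$ has the law of $VS_1V'$, with $V'$ an independent copy of $V$. This law is right invariant under $1_n\oplus U(N-n)$. Its first block column is a uniform frame, because $r_1$ has the corner density for $N'=N$ and the rest of the column is isotropic. These two properties characterize Haar measure.

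The matrix $U$ is block upper Hessenberg, with subdiagonal blocks $t_k$. Let $I$ be the first $n$ columns of the identity. The Gram determinant of $(I,UI,\dots,U^{m-1}I)$ is therefore

$$D(\theta,\psi)=\det\Big[\sum_jz_j^{\,k-l}\psi_j\psi_j^\dagger\Big]_{k,l=0}^{m-1}=\prod_k|\det t_k|^{2(m-k)}.\tag{8}$$

The weight $D^{-n}$ thus restores the Haar distribution of every $S_k$. Conjugation by $V$ changes neither $\theta_j$ nor $\psi_j$. Hence the law of $(\theta,\psi)$ in the closed wire is its CUE law reweighted by $D^{-n}$.

Under the CUE, let $G$ be independent with density proportional to $|\det G|^{2(N-n)}e^{-{\rm Tr}\,G^\dagger G}$. By polar decomposition, the vectors $v_j=G\psi_j$ are standard gaussian, and independent of each other and of $\theta$. We have $D(\theta,v)=|\det G|^{2m}D(\theta,\psi)$ and $nm=N-n$. Reweighting by $D(\theta,v)^{-n}$ therefore produces the closed wire together with an independent standard gaussian $G$.

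Let $A$ range over $n\times n$ matrix polynomials of degree at most $d=m-1$, with Lebesgue measure on the coefficients. Each row of $A$ contributes one factor $D^{-1}$ to the gaussian integral

$$D(\theta,v)^{-n}\propto\int dA\;e^{-\sum_j|A(z_j)v_j|^2}.$$

So $(\theta_j,G\psi_j)_j$ is a marginal of the probability density proportional to

$$|\Delta|^2\exp\Big[-\sum_jv_j^\dagger\big(1+A(z_j)^\dagger A(z_j)\big)v_j\Big].\tag{9}$$

*(ii) Conditioning on $A$.* By the matrix Fejér–Riesz theorem [16], $1+A^\dagger A=Q^\dagger Q$ on the circle for a stable polynomial $Q$ of degree at most $d$. It is unique up to a constant unitary factor on the left. Define $q$, $\zeta_a$ and $\varphi$ from $Q$ as in Eq. (5).

Given $A$ and $\theta$, the $v_j$ are independent gaussians with covariance $(Q^\dagger Q)^{-1}(z_j)$. Integrating them out leaves $|\det Q(0)|^{-2N}|\Delta|^2\prod_j|q(z_j)|^{-2}$. The Cauchy identity and the orthonormality of the Schur functions $s_\lambda$ [17] give

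$$\frac1{N!}\int|\Delta|^2\prod_j\frac{d\theta_j}{2\pi|q(z_j)|^2}=\sum_\lambda|s_\lambda(\zeta)|^2=\prod_{a,b}(1-\zeta_a\bar\zeta_b)^{-1}.\tag{10}$$

No partition is lost in this sum, because there are fewer than $N$ resonances. The marginal density of $A$ under (9) is thus proportional to

$$|\det Q(0)|^{-2N}\prod_{a,b}(1-\zeta_a\bar\zeta_b)^{-1}.\tag{11}$$

Given $A$, the levels are determinantal, and their kernel projects onto the functions $p/q$ with $\deg p<N$. This is the orthogonal complement of $BH^2$ in the Hardy space $H^2$, where

$$B(z)=z^{2n}\prod_a\frac{z-\bar\zeta_a}{1-\zeta_az},\qquad B(e^{i\theta})=e^{2i\varphi(\theta)}.$$

Its kernel with respect to $d\theta/2\pi$ is $(1-B(z)\overline{B(w)})/(1-z\bar w)$. Up to phases that cancel in a determinant, this gives the kernel in Eq. (6). The theorem will therefore follow if (11) is the law of the polynomial $A_m$ in Eq. (3).

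*(iii) The law of the transfer matrix.* On pairs of matrix polynomials of degree at most $d$, with $Q$ stable, consider the measure

$$\mu_d=\delta(Q^\dagger Q-A^\dagger A-1)\,dA\,dQ .$$

The delta function is on hermitian trigonometric polynomials of degree at most $d$. It is well defined because, as shown next, $Q\mapsto Q^\dagger Q$ is a submersion at stable $Q$. We evaluate $\mu_d$ in two ways.

The first is to integrate over $Q$. We claim that for positive definite $F$, with stable factor $Q$,

$$\int\delta(\tilde Q^\dagger\tilde Q-F)\,d\tilde Q\ \propto\ |\det Q(0)|^{-2nd}\prod_{a,b}(1-\zeta_a\bar\zeta_b)^{-1},\tag{12}$$

where the integral is over stable $\tilde Q$. For a constant invertible matrix $C$, the maps $Q\mapsto QC$ and $F\mapsto C^\dagger FC$ have Jacobians $|\det C|^{2n(d+1)}$ and $|\det C|^{2n(2d+1)}$. This gives the first factor, and lets us assume $Q(0)=1$.

Fix the unitary freedom by keeping $Q(0)$ positive. The integral is then a constant divided by the determinant of $X\mapsto Q^\dagger X+X^\dagger Q$, acting on polynomials with $X(0)$ hermitian. Put $Q^*(z)=Q(1/\bar z)^\dagger$. The complexified map is

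$$\mathcal L_Q:(X,Y)\mapsto Q^*X+YQ,$$

where $X$ contains the powers $0,\dots,d$ of $z$, $Y$ contains the powers $-d,\dots,0$, and the constant terms satisfy $Y_0=X_0$. The substitution $(X,Y)\to(X+X_0Q,\;Y-Q^*X_0)$ has constant determinant and leaves the image unchanged. So we may impose $Y_0=0$ instead.

Compare $\mathcal L_Q$ with the map $(X,Y)\mapsto Q^*X+Y$, which is triangular with determinant 1. The two maps agree on $X$. Hence $\det\mathcal L_Q$ is the determinant of $Y\mapsto YQ$ modulo the subspace $\{Q^*X\}$.

By continuity we may assume that the top coefficient of $Q$ is invertible. Polynomial division then identifies this quotient with the space of all matrix Laurent polynomials, modulo those of the form $Q^*X$ with $X$ Laurent. On each column of this space, multiplication by $z$ is an operator $\hat z$ of dimension $nd$. Its eigenvalues are the zeros $\bar\zeta_b$ of $\det Q^*$. Right multiplication by $Q=\sum_kQ^{(k)}z^k$ acts as $\sum_k\hat z^k\otimes Q^{(k)T}$. Triangularizing $\hat z$, we find

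$$\det\mathcal L_Q=\prod_b\det Q(\bar\zeta_b)=\prod_{a,b}(1-\zeta_a\bar\zeta_b)\neq0 .$$

This proves Eq. (12).

The second way is to remove one scatterer at a time, as in the Schur algorithm [18]. For $\|\alpha\|<1$ let

$$h(\alpha)=\begin{pmatrix}1&\alpha\\ \alpha^\dagger&1\end{pmatrix}\begin{pmatrix}(1-\alpha\alpha^\dagger)^{-1/2}&0\\ 0&(1-\alpha^\dagger\alpha)^{-1/2}\end{pmatrix}\in U(n,n).$$

On the support of $\mu_d$ we have $\|AQ^{-1}\|<1$ in the disc. Put $\alpha=A(0)Q(0)^{-1}$ and $\binom AQ=h(\alpha)\binom{\tilde A}{\tilde Q}$, so that $\tilde A(0)=0$. With $Y=\tilde Q(0)$, the measure on the constant coefficients becomes

$$|\det Y|^{2n}\det(1-\alpha^\dagger\alpha)^{-2n}\,d\alpha\,dY .$$

The measure on the other coefficients is unchanged, since $|\det h|=1$.

For $d\ge1$, the coefficient of $z^d$ in the constraint is $Y^\dagger\tilde Q^{(d)}$. Its delta function sets $\tilde Q^{(d)}=0$ and cancels $|\det Y|^{2n}$. The pair $(\tilde A/z,\tilde Q)$ then has degree at most $d-1$ and obeys the same constraint. If $\tilde Q$ is stable, so is

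$$Q=(1-\alpha^\dagger\alpha)^{-1/2}(1+\alpha^\dagger\tilde A\tilde Q^{-1})\tilde Q,$$

and the converse follows from $h(\alpha)^{-1}=h(-\alpha)$. Thus $\mu_d=\det(1-\alpha^\dagger\alpha)^{-2n}d\alpha\times\mu_{d-1}$. For $d=0$ the constraint makes $Y$ a Haar unitary $u$. Altogether,

$$\binom AQ=h(\alpha_m)Z\cdots Zh(\alpha_1)\binom0u,\qquad|\det Q(0)|^{-4n}\mu_d\ \propto\ du\prod_{k=1}^md\alpha_k ,\tag{13}$$

where we used $|\det Q(0)|^{-2}=\prod_k\det(1-\alpha_k^\dagger\alpha_k)$.

This is the law of the open wire. Indeed $T_k=h(r_k')\,{\rm diag}(u_k,u_k')$, with $r_k'$ uniform on the ball. The unitaries $u_k,u_k'$ are Haar and independent of each other and of $r_k'$, because the law of $T_k$ is right invariant under $U(n)\times U(n)$. They commute with $Z$, and moving them to the right in Eq. (3) only rotates the matrices $r_k'$.

By Eqs. (12) and (13), $A_m$ has density proportional to $|\det Q(0)|^{-4n-2nd}\prod_{a,b}(1-\zeta_a\bar\zeta_b)^{-1}$. Since $4n+2nd=2N$, this is Eq. (11). ∎

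Equation (7) answers the eigenvector question of JPB at the end of the wire. Up to the common factor $G$, the amplitudes are conditionally gaussian, as in the Porter–Thomas law. Their covariance $\mathbf t\mathbf t^\dagger$ fluctuates with energy, and its determinant is the Boltzmann factor of a level.

Every correlation function is an average of a minor of the matrix in Eq. (6). For two levels,

$$\mathcal R(\theta,\theta')=\frac{\langle\varphi'(\theta)\varphi'(\theta')\rangle}{\pi^2}-\frac{\langle\sin^2(\varphi(\theta)-\varphi(\theta'))\rangle}{4\pi^2\sin^2\frac12(\theta-\theta')}.\tag{14}$$

Expressions of this type with a gaussian phase are familiar as approximations [7,19].

Let $p_k=\sum_a\zeta_a^k$ and $\Theta_k=\sum_jz_j^k={\rm Tr}\,U^k$, and write $B=\sum_lB_lz^l$. Since $2\varphi'=N+2\,{\rm Re}\sum_kp_kz^k$, the conditional mean of $\Theta_k$ is $\bar p_k$. Its conditional variance is the average over two points of the circle of $\frac12|B(z)-B(w)|^2|z^k-w^k|^2/|z-w|^2$. The form factor is therefore

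$$\langle|{\rm Tr}\,U^k|^2\rangle=\langle|p_k|^2\rangle+\sum_l\min(k,l)\,\langle|B_l|^2\rangle ,\qquad k\ge1.\tag{15}$$

It is exactly the sum of a resonance term and of Dyson's form factor with a fluctuating Heisenberg time $l$. As a check, take $n=1$ and $L=3$. Equation (15) and direct integration over $U(2)\times U(2)$ both give $5/4$, $19/9$ and $45/16$ for $k=1,2,3$.

A mixture of logarithmic gases is informative only if the random potential can be controlled. The open wire allows this, because it can be built up one scatterer at a time. Below, $C$ denotes absolute constants.

**Theorem 2.** *For the closed wire (2):*

*(a) For all $n$ and $L$, the relative entropy of the levels with respect to the CUE satisfies*

$$\int P\ln(P/P_{\rm CUE})\le\tfrac12(L-1)(L-2).\tag{16}$$

*(b) For $n\ge2$ and all $L,\theta,\theta'$,*

$$(2\pi/N)^2\,|\mathcal R(\theta,\theta')-\mathcal R_{\rm CUE}(\theta,\theta')|\le Ce^{C/g}g^{-2}.\tag{17}$$

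*(c) As $n\to\infty$ at fixed $L$, the total variation distance between $P$ and the gas proportional to $\exp[-2\sum_{i<j}f(\theta_i-\theta_j)]$ tends to zero, where*

$$f(\theta)=\sum_{k\ge1}\frac{\cos k\theta}{k(1+\sigma_k)},\qquad\sigma_k=\sum_{1\le j<L/2}\cos^{2k}\frac{\pi j}{L}.\tag{18}$$

*Proof.* A dot denotes $z\,d/dz$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. By Eq. (4),

$$\ln q=\sum_{k<m}\ell_k,\qquad\ell_k=\ln\det(1-r_{k+1}\rho_k).$$

The law of $r_{k+1}$ is invariant under a phase, so the $\ell_k$ are martingale differences.

On the circle, put $\tau_k=nk-2\,{\rm Re}\sum_{i<k}\dot\ell_i$, so that $2\varphi'=n+\tau_m$. The scattering matrix $\mathcal S$ of the first $k$ scatterers is analytic in the closed disc and unitary on the circle. Hence $\mathcal S^\dagger\dot{\mathcal S}\ge0$ on the circle. There, Jacobi's identity for complementary minors gives $\det\mathcal S\propto z^{n(k-1)}\,\overline{\det Q_k}/\det Q_k$. It follows that $\|\dot{\mathcal S}\|_1={\rm Tr}\,\mathcal S^\dagger\dot{\mathcal S}=\tau_k-n$. Since $R_k$ is a block of $\mathcal S$,

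$$\|\dot R_k\|_1\le\tau_k-n,\qquad\|\dot\rho_k\|_1\le\tau_k .\tag{19}$$

We also need averages over the corner $r$ of a Haar matrix in $U(2n)$. Schur orthogonality gives

$$\langle s_\lambda(r\rho)\,\overline{s_\mu(r\rho')}\rangle=\delta_{\lambda\mu}\,s_\lambda(\rho\rho'^\dagger)/s_\lambda(1_{2n}).\tag{20}$$

Also ${\rm Tr}\,X^j=\sum(-1)^bs_\lambda(X)$, summed over hooks $\lambda=(a+1,1^b)$ of size $j$ with $b<n$. For such hooks put

$$w_\lambda=\frac{s_\lambda(1_n)}{s_\lambda(1_{2n})}=\prod_{c=-b}^{a}\frac{n+c}{2n+c}.$$

Summing over hooks of all sizes, we have

$$\sum_\lambda\frac{w_\lambda}{|\lambda|}=1,\qquad\qquad\sum_\lambda w_\lambda\le4\quad(n\ge2).\tag{21}$$

The inequality follows from $w_\lambda\le6\cdot2^{-b}/[(a+3)(a+4)]$. For the identity, let $c_i=i!/(i+n)!$ and

$$\kappa_s=\sum_{0\le l<s\le i}\frac{c_i}{c_l\,(i-l)},$$

so that the required sum is $\kappa_n$. With $(x)_j$ the rising factorial,

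$$\kappa_{s+1}-\kappa_s=\sum_{j\ge1}\frac{(s+1)_j}{j\,(s+n+1)_j}-\sum_{j=1}^s\frac{(-s)_j}{j\,(-s-n)_j}=\sum_{i=n}^{s+n}\frac1i-\sum_{i=n+1}^{s+n}\frac1i=\frac1n .$$

Both sums are evaluated by differentiating the Gauss (or Chu–Vandermonde) formula for ${}_2F_1(a,b;c;1)$ at $b=0$. Since $\kappa_0=0$, we get $\kappa_n=1$.

*(a)* By Eq. (10), the conditional density of the levels relative to the CUE is

$$h_p=\exp\Big[2\,{\rm Re}\sum_k\frac{p_k\Theta_k}{k}-\mathcal E(p)\Big],\qquad\mathcal E(p)=\sum_k\frac{|p_k|^2}{k}.\tag{22}$$

The conditional mean of $\Theta_k$ is $\bar p_k$, so the conditional relative entropy equals $\mathcal E$. By convexity it suffices to bound $\langle\mathcal E\rangle$. Orthogonality of martingale differences gives $\langle\mathcal E\rangle=\sum_k\langle\int\dot\ell_k\bar\ell_k\,d\theta/2\pi\rangle$.

By Eq. (20), the average of $\ell_k(z)\overline{\ell_k(w)}$ over $r_{k+1}$ is

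$$\sum_\lambda\frac{s_\lambda(\rho_k(z)\rho_k(w)^\dagger)}{|\lambda|^2\,s_\lambda(1_{2n})}.$$

Schur polynomials have nonnegative coefficients. At a matrix $0\le X\le1$, the gradient of $s_\lambda$ therefore has operator norm at most $|\lambda|s_\lambda(1_n)/n$. Differentiate in $z$ and set $w=z$. By Eqs. (19) and (21), the average of $\dot\ell_k\bar\ell_k$ over $r_{k+1}$ has modulus at most $\tau_k/n$. The mean of $\tau_k$ over the circle is $nk$. Hence $\langle\mathcal E\rangle\le\sum_{k<m}k$, which is Eq. (16).

*(b)* Let $Y=r(1-r)^{-1}$. Equations (20) and (21) give $\langle|{\rm Tr}\,Y|^2\rangle=\sum w_\lambda\le4$. Next differentiate Eq. (20) in $\rho$ and in $\bar\rho'$ at the identity, along the same matrix unit, and sum over the matrix units. This produces the Casimir eigenvalue $|\lambda|(n+a-b)$, so

$$\langle\|Y\|_2^2\rangle=\sum_\lambda w_\lambda\frac{n+a-b}{|\lambda|}\le n+4 .$$

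Invariance under conjugation gives $\langle Y_{ab}\bar Y_{cd}\rangle=x\,\delta_{ac}\delta_{bd}+y\,\delta_{ab}\delta_{cd}$. The two bounds imply $|x|\le C/n$ and $|y|\le C/n^2$.

We claim that for $\|\rho\|\le1$ and any matrix $X$,

$$\begin{aligned}\big\langle|{\rm Tr}\,(1-r\rho)^{-1}rX|^2\big\rangle&\le\frac Cn\|X\|_2^2,\\ \big\langle\|t(1-\rho r)^{-1}X(1-r\rho)^{-1}t'\|_2^2\big\rangle&\le\Big(1+\frac C{n^2}\Big)\|X\|_2^2+\frac Cn\|X\|_1^2 .\end{aligned}\tag{23}$$

Replace each singular value $s$ of $\rho$ by $(s+\omega)/(1+s\omega)$. Both integrands are subharmonic in $|\omega|\le1$, so it is enough to treat unitary $\rho$. Absorbing $\rho$ into $S$ then reduces the claim to $\rho=1$, with $X$ replaced by $\rho^{-1}X$. The first average is now $x\|X\|_2^2+y|{\rm Tr}\,X|^2$. By unitarity of $S$, the second is

$$\big\langle{\rm Tr}\,(1+Y+Y^\dagger)X(1+Y+Y^\dagger)X^\dagger\big\rangle=(1+2y)\|X\|_2^2+2x|{\rm Tr}\,X|^2 .$$

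This proves Eq. (23).

For $\rho=\rho_k$ and $X=\dot\rho_k$, the two quantities averaged in Eq. (23) are $|\dot\ell_k|^2$ and $\|\dot R_{k+1}\|_2^2$. Equation (19) also gives $\|\dot\rho_{k+1}\|_2^2\le\|\dot R_{k+1}\|_2^2+2\tau_{k+1}$. At a fixed point of the circle, let $a_k=\langle\|\dot\rho_k\|_2^2\rangle$ and $b_k={\rm var}\,\tau_k$. Since $\langle\tau_k\rangle=nk$,

$$a_{k+1}\le\Big(1+\frac C{n^2}\Big)a_k+\frac Cnb_k+Cnk^2,\qquad b_{k+1}\le b_k+\frac Cna_k,$$

with $a_1\le n$ and $b_1=0$. Adding the inequalities and iterating gives $a_k+b_k\le Cnk^3e^{Ck/n}$. Inserting this in the second inequality, we obtain

$${\rm var}\,\varphi'(\theta)\le CL^4e^{C/g}=CN^2e^{C/g}g^{-2}.\tag{24}$$

Take $|\theta-\theta'|\le\pi$. The variable $\delta=\varphi(\theta)-\varphi(\theta')-N(\theta-\theta')/2$ has mean zero, and $\langle\delta^2\rangle$ is at most $(\theta-\theta')^2$ times the bound (24). Taylor's formula gives $|\langle\sin^2(x+\delta)\rangle-\sin^2x|\le\langle\delta^2\rangle$ for real $x$. Equation (17) now follows from Eq. (14).

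*(c)* Expanding Eq. (4) in multiple scatterings gives

$$-\ln q(z)=\sum_k\frac{p_kz^k}{k}=\sum_\gamma\frac{z^{|\gamma|}}{s(\gamma)}\,{\rm Tr}\,\gamma .$$

Here $\gamma$ runs over the closed paths in the open wire, up to cyclic shifts. A path is identified with the product of the $2|\gamma|$ blocks that it meets, and $s(\gamma)$ is the order of its cyclic symmetry.

The traces are holomorphic polynomials in the entries of the $S_k$. On the component of type $\lambda$ of such polynomials in one $S_k$, the inner product for gaussian entries of variance $1/2n$ is $\prod(1+c/2n)$ times the Haar one, where $c$ runs over the contents of $\lambda$ [20]. We may therefore compute limiting joint moments by Wick's rule. As $n\to\infty$, the only surviving contractions pair each trace with a cyclic shift of its conjugate. The traces thus become independent complex gaussians of variance $s(\gamma)4^{-|\gamma|}$, and the $p_k$ become independent complex gaussians.

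The generating function $\sum_k\langle|p_k|^2\rangle x^k/k^2$ tends coefficientwise to $\sum_\gamma(x/4)^{|\gamma|}/s(\gamma)$. This is $-\ln q(x)$ computed from Eq. (4) with every block replaced by the number $\frac12$. That scalar recursion gives $q=d_m$, where $d_0=d_1=1$ and $d_{k+1}=d_k-xd_{k-1}/4$. Its Chebyshev solution is

$$d_m=\prod_{1\le j<L/2}\Big(1-x\cos^2\frac{\pi j}L\Big).$$

Hence $\langle|p_k|^2\rangle\to k\sigma_k$. Equation (24) bounds $\sum_k\langle|p_k|^2\rangle$ uniformly in $n$, so the sequence $p^{(n)}$ converges in law in the norm $\mathcal E^{1/2}$. Couple it to its gaussian limit $p$ so that the convergence is almost sure.

By the Cauchy identity,

$$\int h_p\,P_{\rm CUE}=e^{-\mathcal E(p)}\sum_\lambda|s_\lambda(p)|^2\le1 .$$

Here $s_\lambda$ is written in terms of power sums, and $\lambda$ has at most $N$ rows. Without this restriction the sum equals $e^{\mathcal E(p)}$. Apply the same expansion to $(p^{(n)}+p)/2$ and use Fatou's lemma. It shows that $\int(h_{p^{(n)}}h_p)^{1/2}P_{\rm CUE}\to1$, and hence that $\int|h_{p^{(n)}}-h_p|\,P_{\rm CUE}\to0$. By bounded convergence the same holds after averaging over the coupling. Finally,

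$$\langle h_p\rangle=\prod_k\frac1{1+\sigma_k}\exp\Big[\frac{\sigma_k}{1+\sigma_k}\frac{|\Theta_k|^2}{k}\Big],$$

and $\langle h_p\rangle P_{\rm CUE}$ is proportional to the gas with interaction (18). ∎

For large $L$ and $k$ of order $L^2$, the factor $1+\sigma_k$ tends to $\sum_{j\ge0}e^{-\pi^2j^2k/L^2}$. Equation (18) is therefore the interaction given by Eqs. (8) and (10) of JPB in one dimension, obtained here without the pairwise hypothesis. The order $g^{-2}$ in Eq. (17) is the one predicted in Ref. [6]. Equation (16) bounds the relative entropy by a constant per Thouless energy, however many levels that interval contains.

The first step of the proof of Theorem 1 also applies to hamiltonians, including those with time-reversal symmetry.

**Theorem 3.** *Let $1\le W<N$. Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex hermitian ($\beta=2$) matrix, with $H_{ij}=0$ for $|i-j|>W$ and density proportional to $\exp(-\frac12{\rm Tr}\,H^2)$. Its eigenvalues, in random order, have the density*

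$$P(\{E_j\})=\frac{e^{-\sum_jE_j^2/2}}{N!\,(2\pi)^{N/2}}\prod_{i<j}|E_i-E_j|^\beta\int dA\prod_{j=1}^N\det\big[1+A(E_j)^\dagger A(E_j)\big]^{-\beta/2}.\tag{25}$$

*Here $A$ is the $W\times W$ matrix with entries $A_{ab}(E)=\sum_kA_{abk}E^k$, summed over $k\ge0$ with $a+b+kW\le N$. The coefficients are real for $\beta=1$ and complex for $\beta=2$, and $dA=\prod\pi^{-\beta/2}dA_{abk}$.*

*Proof.* Let $H_0$ be a full matrix with the same gaussian weight. Let $G$ be an independent $N\times W$ matrix, with columns $G_b$ and independent entries of density $\pi^{-\beta/2}e^{-|x|^2}$. Put $y_{b+kW}=H_0^kG_b$, and orthonormalize $y_1,\dots,y_N$.

We use the standard band reduction [21]. In the new basis $G$ is triangular, with positive diagonal $x_1,\dots,x_W$. The matrix $H_0$ is banded, with positive outer diagonal $x_{W+1},\dots,x_N$. The $x_i$ have densities proportional to $x^{\beta(N-i+1)-1}e^{-x^2}$. The other entries in the band keep their gaussian laws, and all these variables are independent.

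The distance of $y_i$ from the span of its predecessors is $x_ix_{i-W}x_{i-2W}\cdots$. Let $D_l$ be the Gram determinant of $y_1,\dots,y_l$. Each integer between $i$ and $N-1$ has exactly one representation as $l-kW$ with $N-W\le l<N$ and $k\ge0$. Counting the factors of $x_i$ therefore gives

$$\prod_{a=1}^WD_{N-a}^{-\beta/2}=\prod_{i=1}^Nx_i^{-\beta(N-i)}.\tag{26}$$

After reweighting by (26), each $x_i$ is distributed as the modulus of a single gaussian entry. This is the law of $H$ after the diagonal conjugation that makes its outer diagonal positive.

Let $u_j$ be the normalized eigenvectors of $H_0$, and put $v_j=G^\dagger u_j$. Before reweighting, the $v_j$ are gaussian, and independent of each other and of the eigenvalues. The left side of Eq. (26) equals $\int dA\,\exp[-\sum_j|A(E_j)v_j|^2]$, with row $a$ of $A$ producing the factor $D_{N-a}^{-\beta/2}$. Averaging over the $v_j$ gives the integral in Eq. (25).

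It remains to find the constant. The mean of the weight (26) is $\prod_{j=1}^N\Gamma(\beta/2)/\Gamma(\beta j/2)$. The normalizing integral for the eigenvalues of $H_0$ is $N!\,(2\pi)^{N/2}$ divided by the same product [1]. The gamma functions cancel. ∎

To summarize, the levels of a disordered wire form a logarithmic gas in a fluctuating potential. For the chain of Haar scatterers, this potential is the logarithm of the transmission determinant of an open wire, and the description is exact from the metal to the insulator. When the number of channels tends to infinity at fixed length, the potential becomes gaussian and the average over it yields the JPB pair interaction.

We have proved the duality (6) only for Haar scatterers without time-reversal symmetry. Equation (25) covers both $\beta=1$ and $\beta=2$, but we have not identified its polynomial with a transport quantity, and we have drawn no asymptotic conclusions from it.

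The argument is also one-dimensional. Heuristically, the duality reflects the fact that diffusion on an interval has the same nonzero relaxation rates with reflecting ends as with absorbing ends. This fails in higher dimensions. The long-range attraction that JPB found in three dimensions, and their question about the mobility edge, are not settled here.
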